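# PARAMETERS OF ACTIVE-SET NEWTON METHODS FOR KKT SYSTEMS: LOWER BOUNDS FOR CHOICES MADE IN ADVANCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The active-set Newton method of Izmailov and Solodov replaces the $d$ degenerate complementarity conditions of a Karush–Kuhn–Tucker (KKT) system by $d$ equations depending on a pair of matrices. At a given weakly regular solution, almost every pair yields a nonsingular Jacobian. We study what can be guaranteed, for $d\ge2$, by a list of pairs chosen independently of the problem data. For minimizers with a unique multiplier and satisfying second-order sufficiency, the shortest list that always yields a nonsingular Jacobian has exactly $d-1$ members. For weakly regular semistable solutions of general KKT systems, its length is between $\lfloor (d-1)/2\rfloor^2+1$ and $d(d-1)+1$. Moreover, for every list of $N\ge4$ pairs there is such a solution at which all $N$ Jacobians have nullity greater than $d/\sqrt N-3$, while an explicit list always yields a Jacobian of nullity less than $d/\sqrt N$. We also obtain corresponding bounds for overdetermined systems of the Gauss–Newton type.

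**Key words.** KKT system, weak regularity, semistability, active-set Newton method, lower bound, real Grassmannian.

**AMS subject classifications.** 90C30, 90C33, 65K05, 14M15.

## 1 Introduction

We are concerned with local methods for the KKT system

$$\Phi(x)-(G'(x))^{\rm T}\mu=0,\qquad \mu\ge0,\quad G(x)\ge0,\quad\langle\mu,G(x)\rangle=0,\tag{1.1}$$

with smooth mappings $\Phi:\mathbf R^n\to\mathbf R^n$ and $G:\mathbf R^n\to\mathbf R^m$. This is the primal-dual form of a variational inequality. In the *optimization case* $\Phi=f'$, it describes stationary points of the problem

$$\text{minimize } f(x)\quad\text{subject to } G(x)\ge0.\tag{1.2}$$

At a solution $(\bar x,\bar\mu)$, the active set $I=\{i\mid G_i(\bar x)=0\}$ splits into $I_+=\{i\in I\mid\bar\mu_i>0\}$ and the degenerate set $I_0=I\setminus I_+$. Put $d=|I_0|$. Izmailov and Solodov [12] identify these sets from an error bound, following [7], and apply Newton's method to

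$$F_{A,B}(x,\mu_I):=\begin{pmatrix}\Phi(x)-(G_I'(x))^{\rm T}\mu_I\\ AG_{I_0}(x)+B\mu_{I_0}\\ G_{I_+}(x)\end{pmatrix}=0,\tag{1.3}$$

where $A$ and $B$ are $d\times d$ matrices selected without reference to the data. Under the error bound and a condition called weak regularity, they prove local superlinear convergence for almost every $(A,B)$ [12, Theorem 4.1]. The exceptional pairs depend on the problem. Daryina, Izmailov and Solodov [5] later dispensed with the parameters by imposing all $2d$ equations $G_{I_0}(x)=0$, $\mu_{I_0}=0$, and using the Gauss–Newton method.

We ask how far "almost every" can be improved. If $N$ pairs are fixed in advance and we may use the best of them, what rank of the Jacobian is guaranteed? To cover the range between [12] and [5], we allow $A$ and $B$ to have $d+\ell$ rows.

In the optimization case we find the exact answer for $N\ge2$ and $0\le\ell\le d-2$ (Section 3). In particular, at minimizers with a unique multiplier and satisfying second-order sufficiency, $d-\ell-1$ pairs are necessary and sufficient to guarantee full column rank.

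For weakly regular semistable solutions of general KKT systems, the required number is of order $d^2/(\ell+1)$ in the same range of $\ell$ (Section 4). For square systems and $N\ge4$, we determine the best nullity that can be guaranteed up to an additive constant: it lies strictly between $d/\sqrt N-3$ and $d/\sqrt N$. In the optimization case it is about $d/N$.

The lower bounds require *real* problem data satisfying many determinantal equations at once, so counting dimensions does not suffice. We use pairs of skew-symmetric forms in the optimization case and Pontryagin classes in the general case. Section 5 discusses related work and the limitations of our results.

We use the following notation. The space of real $m\times n$ matrices is $\mathbf R(m,n)$, the identity matrix is $E$, the vector of ones is $\mathbf 1$, and $e^1,\dots,e^d$ are the coordinate vectors of $\mathbf R^d$. We identify $I_0$ with $\{1,\dots,d\}$. The nullity of a matrix is the dimension of its kernel. By $\mathrm{Gr}_k(V)$ we denote the manifold of $k$-dimensional subspaces of $V$. All cohomology has rational coefficients.

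## 2 Regularity Conditions in Terms of a Subspace

We first show that the nullity of $F'_{A,B}(\bar x,\bar\mu_I)$ is governed by a subspace of $\mathbf R^{2d}$, and determine which subspaces occur.

Let $H$ be the derivative with respect to $x$, at $(\bar x,\bar\mu)$, of $\Phi(x)-(G'(x))^{\rm T}\mu$. Define

$$K=\{(\xi,\eta)\in\mathbf R^n\times\mathbf R^{|I|}\mid H\xi=(G_I'(\bar x))^{\rm T}\eta,\ \ G'_{I_+}(\bar x)\xi=0\},$$

$$\pi:K\to\mathbf R^d\times\mathbf R^d,\quad\pi(\xi,\eta)=(G'_{I_0}(\bar x)\xi,\ \eta_{I_0}),\qquad L=\pi(K),$$

$$C=\{(u,v)\in\mathbf R^d\times\mathbf R^d\mid u\ge0,\ v\ge0,\ \langle u,v\rangle=0\}.$$

The following conditions will be used.

- The solution is *weakly regular* [12] if $F'_{A,B}(\bar x,\bar\mu_I)$ is nonsingular for some $A,B\in\mathbf R(d,d)$.
- It is *semistable* [2] if $\pi^{-1}(C)=\{0\}$. This is equivalent to the local Lipschitzian bound on the distance to $(\bar x,\bar\mu)$ by the natural residual of (1.1); see [12, Section 2].
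- The *strict Mangasarian–Fromovitz constraint qualification* (SMFCQ) holds if, and only if, $\bar\mu$ is the only multiplier associated with $\bar x$ [14].
- The *second-order sufficiency condition* (SOSC) holds if $\langle H\xi,\xi\rangle>0$ for all $\xi\ne0$ with $G'_{I_0}(\bar x)\xi\ge0$ and $G'_{I_+}(\bar x)\xi=0$.

We consider four classes of solutions with $|I_0|=d$, the dimensions $n$ and $m$ being arbitrary:

- $\mathcal S_0$: weakly regular solutions in the optimization case;
- $\mathcal S_1$: the semistable members of $\mathcal S_0$;
- $\mathcal S_2$: minimizers of (1.2), with their multipliers, satisfying SMFCQ and SOSC;
- $\mathcal V$: weakly regular semistable solutions of general systems (1.1).

By [12, Propositions 2.1 and 4.2], $\mathcal S_2\subset\mathcal S_1\subset\mathcal V$. Every member of $\mathcal V$ satisfies the hypotheses of [12, Theorem 4.1].

**Definition 2.1** A *list* of length $N$ consists of pairs $A_j,B_j\in\mathbf R(d+\ell,d)$, $j=1,\dots,N$. Its *defect* on a class $\mathcal C$ is

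$$\max_{\text{solutions in }\mathcal C}\ \ \min_{1\le j\le N}\ \dim\ker F'_{A_j,B_j}(\bar x,\bar\mu_I).$$

The list is *complete* for $\mathcal C$ if its defect is zero. For given $d$ and $\ell$, we denote by $\delta(\mathcal C,N)$ the least defect of a list of length $N$, and by $N_*(\mathcal C)$ the least length of a complete list.

Once the index sets are identified, a complete list gives $N$ Newton processes (Gauss–Newton processes if $\ell>0$), at least one of which converges locally superlinearly.

Equip $\mathbf R^d\times\mathbf R^d$ with the form

$$\omega((u,v),(u',v'))=\langle u,v'\rangle-\langle v,u'\rangle.$$

A subspace is *isotropic* if $\omega$ vanishes on it, and *Lagrangian* if it is also $d$-dimensional. Every isotropic subspace is contained in a Lagrangian one.

**Proposition 2.1** *A solution is weakly regular if, and only if, $\dim K=d$ and $\pi$ is injective. In that case $\dim L=d$,*

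$$\dim\ker F'_{A,B}(\bar x,\bar\mu_I)=\dim\big(L\cap\ker(A\ \ B)\big)\tag{2.1}$$

*for all $A,B\in\mathbf R(d+\ell,d)$, and semistability is equivalent to $L\cap C=\{0\}$. For solutions in $\mathcal S_0$, the subspace $L$ is Lagrangian. For solutions in $\mathcal S_2$, it also satisfies*

$$\langle u,v\rangle>0\quad\text{whenever }(u,v)\in L,\ u\ge0,\ u\ne0.\tag{2.2}$$

**Proof.** The kernel of $F'_{A,B}(\bar x,\bar\mu_I)$ is the kernel of $(A\ \ B)\pi$ on $K$. Counting equations gives $\dim K\ge d$. Hence, if $(A\ \ B)\pi:K\to\mathbf R^d$ is injective, then $\dim K=d$ and $\pi$ is injective. For the converse, choose $\ker(A\ \ B)$ complementary to $L$. Formula (2.1) and the characterization of semistability follow from injectivity of $\pi$.

If $(u,v)=\pi(\xi,\eta)$ and $(u',v')=\pi(\xi',\eta')$, then

$$\langle u,v'\rangle=\langle G_I'(\bar x)\xi,\eta'\rangle=\langle\xi,H\xi'\rangle.$$

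Thus $L$ is isotropic when $H$ is symmetric, and SOSC implies (2.2). ∎

**Proposition 2.2** *Every $d$-dimensional subspace $L\subset\mathbf R^{2d}$ is associated with a weakly regular solution $(\bar x,\bar\mu)=(0,0)$ of a system* (1.1) *with linear $\Phi$ and $G$, $n=2d$ and $m=d$.*

*Every Lagrangian $L$ is associated with such a solution for a quadratic program with $n=m=d$. If in addition $L\cap C=\{0\}$ and* (2.2) *holds, the latter solution belongs to $\mathcal S_2$.*

**Proof.** Write $L=\ker(P\ \ Q)$ with $P,Q\in\mathbf R(d,d)$. For $x=(u,y)$, set

$$\Phi(x)=(y,\ Pu+Qy),\qquad G(x)=u.$$

Then $K=\{(u,y,\eta)\mid y=\eta,\ (u,\eta)\in L\}$, and $\pi$ maps $K$ isomorphically onto $L$.

Now let $L$ be Lagrangian. Let $S$ be its projection onto the first factor, and $\Pi$ the orthogonal projector onto $S$. By isotropy, $\{v\mid(0,v)\in L\}\subset S^\perp$, and the two spaces have the same dimension. Hence

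$$L=\{(u,v)\mid u\in S,\ \Pi v=Mu\}\tag{2.3}$$

for a linear map $M:S\to S$, which is symmetric by isotropy. Set

$$f(x)=\tfrac12\langle M\Pi x,\Pi x\rangle+\tfrac12\|x-\Pi x\|^2,\qquad G(x)=\Pi x.$$

Then $K=L$, and $\pi$ is the identity on $K$. The multipliers at $\bar x=0$ are the vectors $\mu$ with $(0,\mu)\in L\cap C$, so $L\cap C=\{0\}$ implies SMFCQ. Finally, (2.2) applied to $(\Pi\xi,M\Pi\xi)$ gives SOSC. ∎

All our lower bounds are attained on these problems. For them $F_{A,B}$ is linear, so positive nullity means that the Newton or Gauss–Newton step is nowhere uniquely defined. In the semistable case it also means that (1.3) has a nontrivial subspace of solutions, of which only the origin solves (1.1). The failure therefore cannot be repaired by applying another solver to (1.3).

## 3 Exact Bounds in the Optimization Case

The lower bounds of this section rest on the following lemma. The Krylov subspace argument in its proof is familiar from the theory of skew-Hamiltonian matrices; cf. [17].

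**Lemma 3.1** *Let $\omega$ be any skew-symmetric form on a real vector space, and let $W_1,\dots,W_N$, $N\ge2$, be subspaces of dimension at least $Ns$. Then there exist $s$-dimensional subspaces $U_j\subset W_j$ whose sum is isotropic.*

**Proof.** Let $N=2$. We may assume that $\dim W_j=2s$. Pull $\omega$ back to $W_1\times W_2$ by the sum map, and write its matrix as

$$\begin{pmatrix}S_1&D\\-D^{\rm T}&S_2\end{pmatrix},\qquad S_j^{\rm T}=-S_j\in\mathbf R(2s,2s).$$

By compactness of Grassmannians, the set of such matrices for which $U_1$ and $U_2$ exist is closed. Hence we may assume that $S_1$, $S_2$ and $D$ are nonsingular.

Put $S_3=DS_2^{-1}D^{\rm T}$ and $J=S_1^{-1}S_3$. Then $J^{\rm T}S_1=S_1J$, and all matrices $S_1J^i$ are skew-symmetric. Let $U_1$ be maximal among $J$-invariant subspaces isotropic for $S_1$. If $\dim U_1<s$, there exists $y\notin U_1$ which is $S_1$-orthogonal to $U_1$. For $u\in U_1$ and $i,j\ge0$,

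$$\langle J^iy,S_1J^jy\rangle=\langle y,S_1J^{i+j}y\rangle=0,\qquad\langle u,S_1J^iy\rangle=\langle J^iu,S_1y\rangle=0.$$

Thus $U_1+\operatorname{span}\{J^iy\mid i\ge0\}$ contradicts maximality. It follows that $\dim U_1=s$, and $U_1$ is also isotropic for $S_3=S_1J$.

Set $T=S_2^{-1}D^{\rm T}$ and $U_2=TU_1$. For $u,u'\in U_1$ we have

$$\langle u,DTu'\rangle=\langle u,S_3u'\rangle=0,\qquad\langle Tu,S_2Tu'\rangle=-\langle u,S_3u'\rangle=0.$$

This proves the case $N=2$.

For $N>2$, choose an isotropic $s$-dimensional subspace $U_N\subset W_N$, which exists because $\dim W_N\ge2s$. Intersect the other $W_j$ with the $\omega$-orthogonal complement of $U_N$. Their dimensions remain at least $(N-1)s$, and induction applies. ∎

**Theorem 3.1** *Let $d\ge2$, $0\le\ell\le d-2$ and $\iota\in\{0,1,2\}$. Then*

$$\delta(\mathcal S_\iota,N)=\left\lfloor\frac{d-\ell-\iota}{N}\right\rfloor\quad\text{for all }N\ge2,\qquad N_*(\mathcal S_\iota)=d-\ell-\iota+1.$$

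**Proof.** Put $r=d-\ell-\iota$. We start with the upper bounds. For $c\in\mathbf R$, let $A(c)u+B(c)v=0$ be the system

$$\begin{array}{ll}cu_i+v_i=0,&i=1,\dots,r,\\ u_i=0,\ v_i=0,&i=r+1,\dots,r+\ell,\\ u_d=0&\text{if }\iota\ge1,\\ v_{d-1}=0&\text{if }\iota=2.\end{array}\tag{3.1}$$

It has $r+2\ell+\iota=d+\ell$ equations. Denote its solution space by $W(c)$, and let $L$ correspond to a solution in $\mathcal S_\iota$.

The map $(u,v)\mapsto\hat u=(u_1,\dots,u_r)$ is injective on $L\cap W(c)$. Indeed, suppose that $\hat u=0$.

- If $\iota=0$, then $(u,v)=0$ by (3.1).
- If $\iota=1$, then $(u,v)$ is a multiple of $(0,e^d)\in C$, and so vanishes by semistability.
- If $\iota=2$, then $u$ is a multiple of $e^{d-1}$ and $v$ is a multiple of $e^d$. Applying (2.2) to $\pm(u,v)$ gives $u=0$, and semistability then gives $v=0$.

For $(u,v)\in L\cap W(c)$ and $(u',v')\in L\cap W(c')$, isotropy yields

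$$0=\omega((u,v),(u',v'))=(c-c')\langle\hat u,\hat u'\rangle.$$

Distinct values $c_1,\dots,c_N$ therefore give mutually orthogonal subspaces of $\mathbf R^r$, and

$$\sum_{j=1}^N\dim(L\cap W(c_j))\le r.\tag{3.2}$$

By (2.1), this proves both upper bounds.

For the lower bounds, take any list and put $W_j=\ker(A_j\ \ B_j)$. We may assume that $r\ge1$. Let $s=\lfloor r/N\rfloor$ if $N\ge2$, and $s=1$ if $N=1$. Define

$$Z_0=\mathbf R^{2d},\qquad Z_1=\{(u,v)\mid\langle\mathbf 1,u+v\rangle=0\},\qquad Z_2=\{(u,v)\mid\langle\mathbf 1,u\rangle=\langle\mathbf 1,v\rangle=0\}.$$

Note that $Z_1\cap C=\{0\}$. Since $\dim(W_j\cap Z_\iota)\ge r$, there is an isotropic subspace $U\subset Z_\iota$ with $\dim(U\cap W_j)\ge s$ for all $j$. This follows from Lemma 3.1 if $N\ge2$, and is trivial if $N=1$. By (2.1), it remains to extend $U$ to a subspace $L$ associated with a member of $\mathcal S_\iota$. We use Proposition 2.2.

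If $\iota=0$, any Lagrangian extension will do.

If $\iota=1$, observe that $Z_1$ is the $\omega$-orthogonal complement of $(\mathbf 1,-\mathbf 1)$. Hence some Lagrangian $L$ contains both $U$ and this vector. Then $L\subset Z_1$, so $L\cap C=\{0\}$.

If $\iota=2$, the form $\omega$ is nondegenerate on $Z_2$. Extend $U$ to an isotropic subspace $L'\subset Z_2$ of dimension $d-1$. Representation (2.3), applied within $Z_2$, gives $\gamma\ge0$ such that $\langle u',v'\rangle\ge-\gamma\|u'\|^2$ on $L'$. Fix $\tau>\gamma d$ and define the Lagrangian subspace

$$L=L'+\operatorname{span}\{(\mathbf 1,\tau\mathbf 1)\}.$$

Let $(u,v)=(u',v')+\lambda(\mathbf 1,\tau\mathbf 1)$ with $(u',v')\in L'$, $u\ge0$ and $u\ne0$. Then $\lambda d=\langle\mathbf 1,u\rangle\ge\|u\|\ge\|u'\|$, and

$$\langle u,v\rangle=\langle u',v'\rangle+\tau\lambda^2d\ge\lambda^2d(\tau-\gamma d)>0.$$

Thus (2.2) holds. In particular, any $(u,v)\in L\cap C$ has $u=0$. Then $\lambda=0$ and $\langle\mathbf 1,v\rangle=0$, so $v=0$. Hence $L$ is associated with a member of $\mathcal S_2$. ∎

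For $\ell=\iota=0$, system (3.1) is the choice $(A,B)=(cE,E)$. In [12, Lemma 4.1] this choice is justified for large $c$ under a second-order condition. By (3.2), in the optimization case weak regularity alone makes it nonsingular for all but at most $d$ values of $c$.

On the other hand, for $d\ge3$ no single square pair serves all minimizers satisfying SMFCQ and SOSC. Any $d-2$ square pairs fail together at one such minimizer.

**Example 3.1** Let $f(x)=x_1^2/2+(x_2+x_3)^2/2$ and $G(x)=(x_1,x_1,x_2,x_3)$, $x\in\mathbf R^3$. The minimizer $\bar x=0$ has the unique multiplier $\bar\mu=0$ and satisfies SOSC, with $d=4$. The pair $(E,0)$ fails because the constraint gradients are dependent, and $(0,E)$ fails because the Hessian is singular. By Theorem 3.1, any other two square pairs also fail together on some member of $\mathcal S_2$ with $d=4$, while three pairs of the form (3.1) with $\iota=2$ and distinct values of $c$ never do.

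## 4 A Square-Root Law for General KKT Systems

Without symmetry, the orthogonality behind (3.2) is lost. An upper bound can be obtained instead by counting zeros of a Wronskian. This device is classical [6], and is used in [11, 4] to construct subspace designs.

With $(u,v)\in\mathbf R^{2d}$ associate the polynomial

$$g_{u,v}(z)=\sum_{i=1}^{d}u_iz^{i-1}+\sum_{i=1}^{d-1}v_iz^{d+i-1},$$

and define $A(c),B(c)\in\mathbf R(d+\ell,d)$ by

$$A(c)u+B(c)v=\big(g_{u,v}(c),\ g'_{u,v}(c),\ \dots,\ g^{(d+\ell-1)}_{u,v}(c)\big).\tag{4.1}$$

**Proposition 4.1** *Let $c_1,\dots,c_N$ be distinct real numbers. At any solution in $\mathcal V$, the nullities $r_j$ of the Jacobians given by* (4.1) *with $c=c_j$ satisfy*

$$\sum_{j=1}^Nr_j(r_j+\ell)\le d(d-1).\tag{4.2}$$

**Proof.** The kernel of $(u,v)\mapsto g_{u,v}$ is spanned by $(0,e^d)\in C$. By semistability, $L$ is mapped onto a $d$-dimensional space of polynomials of degree at most $2d-2$. The Wronskian of a basis of this space is a nonzero polynomial, independent of the basis up to a constant factor. Taking a basis with distinct degrees shows that its degree is at most $d(d-1)$.

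Now take a basis with distinct orders of vanishing $o_1<\dots<o_d$ at $c_j$. The Wronskian vanishes there to order at least $\sum_i(o_i-i+1)$, and each term of this sum is nonnegative. By (2.1), exactly $r_j$ of the $o_i$ are at least $d+\ell$. Hence each of the last $r_j$ terms is at least $r_j+\ell$. Summation over $j$ gives (4.2). ∎

To show that no list is substantially better, we need two lemmas. The first concerns complex subspaces. Its proof counts maps according to their rank, in the manner of Schofield [16].

Let $s\ge1$, $h\ge0$ and $s+h\le k$. For a subspace $W\subset\mathbf C^{2k}$ of dimension $k-h$, the Schubert variety

$$\Omega(W)=\{\Lambda\in\mathrm{Gr}_k(\mathbf C^{2k})\mid\dim(\Lambda\cap W)\ge s\}$$

has codimension $s(s+h)$. By Giambelli's formula [9, Section 9.4], its cohomology class is

$$\sigma=\det(\bar c_{s+h+i-j})_{i,j=0}^{s-1},\tag{4.3}$$

where $1+\bar c_1+\bar c_2+\cdots$ is the inverse of the total Chern class of the tautological bundle.

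**Lemma 4.1** *If $2(s+h)\le k$ and $Ns(s+h)\le k^2$, then $\sigma^N\ne0$.*

**Proof.** Put $s'=s+h$ and $\mathcal B=\mathrm{Gr}_s(\mathbf C^k)\times\mathrm{Gr}_{k-s'}(\mathbf C^k)$. Fix a linear map $\varphi:\mathbf C^k\to\mathbf C^k$ of rank $\rho$. We estimate the codimension in $\mathcal B$ of the set

$$\{(U,Y)\mid\varphi U\subset Y\}.\tag{4.4}$$

The subspaces $U$ with $\dim(U\cap\ker\varphi)=a$, if there are any, form a set of codimension $a(\rho-s+a)$. For each of them, the inclusion $\varphi U\subset Y$ imposes $s'(s-a)$ conditions on $Y$. The corresponding part of (4.4) thus has codimension

$$a(\rho-s+a)+s'(s-a)=ss'-ab,\qquad b:=s+s'-\rho-a.$$

Since $(s-a)+(s'-b)=\rho$ and $a\le s\le s'\le k/2$, we have

$$\frac as+\frac b{s'}\le2-\frac\rho{s'}\le2\Big(1-\frac\rho k\Big).$$

Therefore $ab\le ss'(1-\rho/k)^2$. This follows from the arithmetic-geometric mean inequality if $b>0$, and is trivial otherwise. As $Nss'\le k^2$, the set (4.4) has codimension at least $ss'-(k-\rho)^2/N$.

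Maps of rank $\rho$ form a variety of dimension $k^2-(k-\rho)^2$. Considering each rank separately, we conclude that

$$\{(\varphi,(U_j,Y_j)_{j=1}^N)\mid\varphi U_j\subset Y_j,\ j=1,\dots,N\}$$

has dimension at most $N\dim\mathcal B+k^2-Nss'$. Its fiber over a general point of $\mathcal B^N$ therefore has dimension at most $k^2-Nss'$. Fix such a point. The $N$ linear spaces $\{\varphi\mid\varphi U_j\subset Y_j\}$, each of codimension $ss'$, then intersect transversally.

Put $W_j=U_j\times Y_j\subset\mathbf C^{2k}$, so that $\dim W_j=k-h$. In the chart of $\mathrm{Gr}_k(\mathbf C^{2k})$ formed by the graphs of maps $\varphi$, the variety $\Omega(W_j)$ is exactly $\{\varphi\mid\varphi U_j\subset Y_j\}$. Hence these varieties are smooth and transversal at $\varphi=0$. Their translates by elements of $GL_{2k}(\mathbf C)$ near the identity still have a common point.

By Kleiman's theorem [13], general translates intersect generically transversally, so that their intersection represents $\sigma^N$. General translates can be found arbitrarily near the identity. Thus $\sigma^N$ is the class of a nonempty projective subvariety, and is nonzero. ∎

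The second lemma is a consequence of Ronga's formula [15] for real degeneracy loci. We include a proof, using the equivariant stratification argument of Atiyah and Bott [1]. We write $p=1+p_1+p_2+\cdots$ for the total Pontryagin class. With rational coefficients it is multiplicative, and $p_i=0$ when $2i$ exceeds the rank of the bundle.

**Lemma 4.2** *Let $\alpha$ and $\beta$ be real vector bundles of ranks $d$ and $d+2h$ over a manifold. Put $q=p(\beta)/p(\alpha)=1+q_1+q_2+\cdots$ and*

$$\theta=\det(q_{s+h+i-j})_{i,j=0}^{s-1}.$$

*If there is a bundle map $\alpha\to\beta$ whose nullity is everywhere less than $2s$, then $\theta=0$.*

**Proof.** Let $\Gamma=GL_d(\mathbf R)\times GL_{d+2h}(\mathbf R)$ act on $\mathbf R(d+2h,d)$ by changes of bases. Let $\Sigma_r$ be the orbit of matrices of nullity $r$, and $M_r$ the open set of matrices of nullity at most $r$, with $M_{-1}=\emptyset$. The given bundle map defines a $\Gamma$-equivariant map from the frame bundle of $(\alpha,\beta)$ to $M_{2s-1}$. It thus suffices to prove that the universal class $\theta$ vanishes in the equivariant cohomology $H^*_\Gamma(M_{2s-1})$.

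The stabilizer of a point of $\Sigma_r$ retracts onto $O(d-r)\times O(r)\times O(r+2h)$. The last two factors act on the kernel $\kappa$ and the cokernel $\chi$, and the normal representation of the orbit is $\operatorname{Hom}(\kappa,\chi)$. The ring $H^*_\Gamma(\Sigma_r)$ is the cohomology of the classifying space of this compact group. It embeds in the polynomial ring associated with a maximal torus, and so has no zero divisors.

Let $r<2s$. On $\Sigma_r$ we have $q\,p(\kappa)=p(\chi)$, with $p_j(\kappa)=0$ for $j\ge s$ and $p_j(\chi)=0$ for $j\ge s+h$. Hence

$$\sum_{j=0}^{s-1}q_{s+h+i-j}\,p_j(\kappa)=0,\qquad i=0,\dots,s-1.$$

Since $p_0(\kappa)=1$, the determinant $\theta$ vanishes on $\Sigma_r$.

We next claim that the restriction map

$$H^*_\Gamma(M_r,M_{r-1})\to H^*_\Gamma(\Sigma_r)\tag{4.5}$$

is injective. If $r$ is even, the normal representation preserves orientation. By the Thom isomorphism, (4.5) is multiplication by its Euler class. On the maximal torus this class is $\pm\prod_{i,j}(x_i^2-y_j^2)\ne0$, where $x_i$ and $y_j$ are the weights of $\kappa$ and $\chi$. This gives injectivity.

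If $r$ is odd, the source of (4.5) is zero. Indeed, by the Thom isomorphism it is, up to a shift of degree, the part of the cohomology of the classifying space of the identity component on which the group of components acts by the orientation character. The central element $-E\in O(r)$ acts trivially on that cohomology. However, it reverses the normal orientation, because $r(r+2h)$ is odd. The claim follows.

Now suppose that $r<2s$ and $\theta$ vanishes on $M_{r-1}$. Its restriction to $M_r$ then comes from a class in $H^*_\Gamma(M_r,M_{r-1})$. This class is mapped to zero by (4.5), and hence is zero. Induction on $r$ completes the proof. ∎

For the rest of the paper we put

$$k=\left\lfloor\frac{d-1}2\right\rfloor,\qquad h=\left\lceil\frac\ell2\right\rceil.$$

**Proposition 4.2** *Let $s\ge1$ be an integer with $2(s+h)\le k$ and $Ns(s+h)\le k^2$. Then for every list of length $N$ there is a solution in $\mathcal V$, with linear $\Phi$ and $G$, at which all $N$ Jacobians have nullity at least $2s$.*

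**Proof.** The hyperplane $Z_1=\{(u,v)\mid\langle\mathbf 1,u+v\rangle=0\}$ meets $C$ only at the origin. Since $d+2k\le2d-1$, it contains a direct sum $L_0\oplus Z$ with $\dim L_0=d-2k$ and $\dim Z=4k$. Put $X=\mathrm{Gr}_{2k}(Z)$. By Propositions 2.1 and 2.2, every subspace $L_0\oplus\Lambda$ with $\Lambda\in X$ is associated with a solution in $\mathcal V$ of the required kind.

Suppose that the assertion fails. By (2.1), $X$ is then covered by the open sets

$$X_j=\{\Lambda\in X\mid\dim((L_0\oplus\Lambda)\cap\ker(A_j\ \ B_j))<2s\},\qquad j=1,\dots,N.$$

Let $\alpha$ be the bundle over $X$ with fiber $L_0\oplus\Lambda$, and $\beta$ the trivial bundle of rank $d+2h$. The matrix $(A_j\ \ B_j)$, with a zero row appended if $\ell$ is odd, defines a map $\alpha\to\beta$. By Lemma 4.2, the class $\theta\in H^*(X)$ vanishes on each $X_j$, and so lifts to $H^*(X,X_j)$. The product of these lifts lies in $H^*(X,X_1\cup\dots\cup X_N)=0$. Hence $\theta^N=0$.

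On the other hand, there is a degree-doubling ring isomorphism

$$H^*(\mathrm{Gr}_k(\mathbf C^{2k}))\to H^*(\mathrm{Gr}_{2k}(\mathbf R^{4k}))$$

taking the $i$th Chern class of the complex tautological bundle to the $i$th Pontryagin class of the real one [3]; see also [8]. As $\beta$ and the summand $L_0$ are trivial, it takes $\bar c_i$ to $q_i$. By (4.3), it takes $\sigma$ to $\theta$. Lemma 4.1 now gives $\theta^N\ne0$, a contradiction. ∎

**Theorem 4.1** *Let $d\ge2$ and $0\le\ell\le d-2$.*

*(a) Let $t$ be the positive root of $t(t+\ell)=d^2/N$. Then $\delta(\mathcal V,N)<t$. If $t+\ell\le d/2$, then also $\delta(\mathcal V,N)>t-3$ for even $\ell$, and $\delta(\mathcal V,N)>t-4$ for odd $\ell$. In particular, for $\ell=0$ and all $N\ge4$,*

$$\frac d{\sqrt N}-3<\delta(\mathcal V,N)<\frac d{\sqrt N}.\tag{4.6}$$

*(b) The least length of a complete list satisfies*

$$\frac{\lfloor(d-1)/2\rfloor^2}{\lceil\ell/2\rceil+1}<N_*(\mathcal V)\le\frac{d(d-1)}{\ell+1}+1.$$

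**Proof.** Both upper bounds follow from (4.2).

For the lower bound in (a), let $\varepsilon=2h-\ell\in\{0,1\}$ and $s=\lfloor(t-1-\varepsilon)/2\rfloor$. Then $2s>t-3-\varepsilon$, so it suffices to show that $\delta(\mathcal V,N)\ge2s$. We may assume that $s\ge1$. We have

$$2(s+h)\le t+\ell-1\le d/2-1\le k.$$

Furthermore, since $t\le t+\ell\le d/2$,

$$4Ns(s+h)\le N(t-1)(t+\ell-1)\le Nt(t+\ell)\Big(1-\frac2d\Big)^2=(d-2)^2\le4k^2.$$

Thus Proposition 4.2 applies. For $\ell=0$, the condition $t\le d/2$ means that $N\ge4$.

For (b), consider a list of length $N\le k^2/(h+1)$. If $2(h+1)\le k$, it is incomplete by Proposition 4.2 with $s=1$. Otherwise $N<2k<d$. Each subspace $Z_1\cap\ker(A_j\ \ B_j)$ has dimension at least $d-\ell-1\ge1$. Choose a nonzero vector in each, and a $d$-dimensional subspace $L\subset Z_1$ containing all these vectors. By Propositions 2.1 and 2.2, the list is again incomplete. ∎

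The restriction $N\ge4$ in (4.6) cannot be dropped. The two pairs $(E,0)$ and $(0,E)$ have complementary kernels, so they already give defect at most $d/2$. For large $d$ this is less than $d/\sqrt3-3$.

**Example 4.1** Let $d=101$, $\ell=0$ and $N=25$. Proposition 4.2 with $k=50$ and $s=10$, together with (4.2), gives $\delta(\mathcal V,25)=20$. By comparison, $\delta(\mathcal S_1,25)=4$ and $\delta(\mathcal S_2,25)=3$. The shortest complete list has $100$ members for $\mathcal S_2$, and more than $2500$ members for $\mathcal V$.

## 5 Comparison with Other Results

We first return to [12, Theorem 4.1], which attaches a null set of exceptional square pairs to each solution. Our results show that any $d-2$ pairs lie in the exceptional set of a single minimizer satisfying SMFCQ and SOSC. Likewise, any $\lfloor(d-1)/2\rfloor^2$ pairs lie in the exceptional set of a single solution in $\mathcal V$. Nonlinear reformulations do not help: if the middle block of (1.3) is replaced by $\psi(G_{I_0}(x),\mu_{I_0})$, with $\psi$ smooth and $\psi(0)=0$, the Jacobian at the solution is that of $F_{A,B}$ with $(A\ \ B)=\psi'(0)$.

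The bounds also apply to random choices from a finite set. Suppose that a square pair is drawn from a data-independent distribution supported on $M\ge k^2$ pairs. Applying Theorem 4.1(b) to the $k^2$ most probable pairs gives a solution in $\mathcal V$ at which the Jacobian is singular with probability at least $k^2/M$. For the uniform distribution on $M$ pairs (4.1), this probability never exceeds $d(d-1)/M$.

The Gauss–Newton method of [5] corresponds to $\ell=d$ and needs no list. Theorems 3.1 and 4.1 describe the cost of using fewer equations. For $\ell\le d-2$, each additional equation saves exactly one pair in the optimization case. For general KKT systems, it is the product $(\ell+1)N_*(\mathcal V)$ that stays of order $d^2$.

Apart from the KKT setting, the closest earlier work concerns rank condensers and subspace designs. Over algebraically closed fields, bounds of the Wronskian type are known to be optimal; see Guo [10] and Brakensiek, Chen, Dhar and Zhang [4, Theorem 1.11]. Their dimension arguments do not give real subspaces, and the distinction matters. For instance, Lagrangian subspaces form a variety of dimension $d(d+1)/2$, yet $d+1$ pairs suffice for all real ones by Theorem 3.1.

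Proposition 4.2 excludes such a collapse for general real subspaces. When $\ell\le d/2-4$, it shows that any list of length at least $k^2/(h+1)$ has total nullity at least $2\lfloor k^2/(h+1)\rfloor$ at some solution in $\mathcal V$. For the pairs (4.1), the total nullity is at most $d(d-1)/(\ell+1)$. The ratio of these bounds tends to one as $\ell\to\infty$. For these parameters, this is a real counterpart of the asymptotic lower bound asked for over finite fields in [4].

The use of Pontryagin classes to force real solutions of "doubled" Schubert problems is known; see Fehér and Matszangosz [8]. Here it is combined with a realization of the Grassmannian by semistable KKT solutions, and with the nonvanishing criterion of Lemma 4.1, which holds up to the dimension bound. The latter is what makes (4.6) accurate to an additive constant.

We conclude with the limitations. The lower bounds concern pairs chosen independently of the data; they do not restrict a method that selects $(A,B)$ by factorizing the current Jacobian. The upper bounds concern rank only, and we make no claim about the conditioning of (4.1). Finally, for square systems our bounds on $N_*(\mathcal V)$ differ asymptotically by a factor of four, and we have not determined the leading constant. The obstruction used here forces nullity at least two, which by (4.2) can be avoided with about $d^2/4$ pairs. An asymptotically better lower bound would therefore have to detect Jacobians of nullity exactly one.
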